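# Short Proofs for Recoverable Robust Submodular Maximization with Commitment

Claude

*Autonomous unpublished manuscript*

We study the selection of $k$ elements under a monotone submodular objective when an adversary then deletes up to $w$ elements and only the lost elements may be replaced. Münch, Raach, and de Vries (2025) showed that the partitioned greedy algorithm of Bogunovic et al. (2017) has approximation factor $0.108$ for $w$ up to order $k/\log_2^2(k)$.

We derive this theorem from a single inequality for the greedy algorithm. The proof uses no outside result. With the same algorithm and the same hypothesis, it raises the factor to $0.283$. A second short argument shows that a different greedy rule has factor $\frac12$ for every $w\le k$, which answers the question left open by Münch et al.

**Keywords:** *Recoverable robustness, submodular function, greedy algorithm, adversarial deletion, approximation.*

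## 1. Introduction.

The greedy algorithm approximately maximizes a monotone submodular function under a cardinality constraint (Nemhauser et al. 1978). However, almost all the value of its output may rest on a few elements, which an adversary can delete. We consider two models of this situation.

**Definition 1.** *Throughout, $I$ is a finite set, and $f\colon 2^I\to\mathbb R_{\ge0}$ is given by a value oracle. We assume that $f(\emptyset)=0$, that $f$ is **monotone increasing**, and that $f$ is **submodular**, i.e., $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y\subseteq I$. We write $f(Y|X):=f(X\cup Y)-f(X)$ and $f(y|X):=f(\{y\}|X)$.*

For such a function, $f(Y|X)$ does not increase when $X$ grows, and $f(Y|X)\le\sum_{y\in Y}f(y|X)$.

**Definition 2.** *An **instance** is a tuple $(I,f,k,w)$ with integers $1\le w\le k\le|I|$. An algorithm first selects an **initial solution** $S\subseteq I$ with $|S|\le k$. Knowing $S$, an adversary selects a **deletion set** $D\subseteq I$ with $|D|\le w$. The algorithm responds with a **second-stage solution** $R\subseteq I\setminus(S\cup D)$ with $|R|\le|S\cap D|$. The **ultimate solution** is $(S\setminus D)\cup R$.*

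Maximizing the value of the ultimate solution is the *recoverable robust problem with commitment* (RSMC). Its optimal value is

$$\mathrm{Opt}_{\mathrm{RSMC}}:=\max_{\substack{X\subseteq I\\|X|\le k}}\ \min_{\substack{Y\subseteq I\\|Y|\le w}}\ \max_{\substack{E\subseteq I\setminus(X\cup Y)\\|E|\le|X\cap Y|}}f((X\setminus Y)\cup E).\tag{1}$$

The *robust problem* (RSM) has no second stage, and its optimal value is

$$\mathrm{Opt}_{\mathrm{RSM}}:=\max_{\substack{X\subseteq I\\|X|\le k}}\ \min_{\substack{Y\subseteq X\\|Y|\le w}}f(X\setminus Y).\tag{2}$$

For either problem, an algorithm has *approximation factor at least* $\alpha$ if, for every deletion set, its final set is worth at least $\alpha$ times the optimal value.

### 1.1. Results.

First, we reprove Theorem 5 of Münch et al. (2025), their curvature-independent guarantee for more than one deletion. It concerns instances with

$$\frac wk\le\frac1{12(\lambda^2+5\lambda)},\qquad\text{where }\lambda:=\left\lceil\log_2\left(\tfrac k{12}\right)\right\rceil.\tag{3}$$

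It states that on these instances the partitioned greedy algorithm, with empty second-stage solution, has factor at least $0.108\ldots$ for RSMC. Their Corollary 2 gives $0.172\ldots$ for RSM. We obtain $\frac{47}{166}=0.283\ldots$ for both problems (Theorem 1).

The original proof balances three lower bounds against each other. It relies on the exponential greedy bound of Wolsey (1982) and on a recursive analysis imported from Bogunovic et al. (2017, Lemmas D.4, D.6, and D.7). Our proof needs none of these ingredients. It applies one elementary inequality (Lemma 1) along a chain of sets and adds up the results.

Second, we show that Condition (3) can be dropped if the algorithm is changed. A polynomial-time greedy rule has factor $\frac12$ on all RSMC-instances (Theorem 2). This also improves the factor $\frac13$ for $w=1$ and the curvature-dependent factor of Münch et al. (2025, Theorem 3 and Corollary 1). For RSM, the same rule has factor at least $\frac{k-w}{2k-w}$ (Corollary 1). Here one outside result, polynomial-time submodular minimization, is used, and only for the running time.

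We do not revisit the exact result of Münch et al. for $\mathrm M^\natural$-concave functions.

### 1.2. Related work.

RSM goes back to Krause et al. (2008). Orlin et al. (2018) proved an asymptotic factor of $0.387$ for $w$ of smaller order than $\sqrt k$, and better factors for constant $w$. Bogunovic et al. (2017) introduced the partitioned greedy algorithm and extended the factor $0.387$ to $w\in o(k/\log_2^3(k))$. For more deletions, Tzoumas et al. (2017) and Bogunovic et al. (2018) gave guarantees that depend on curvature-type parameters of $f$. The commitment model is due to Hommelsheim et al. (2023), and Münch et al. (2025) applied it to submodular maximization.

Our proof of Theorem 1 has two precursors. From Bogunovic et al. (2017) we keep the choice of one lightly damaged bucket per level. The case $A=G$ of Lemma 1 is also essentially their Proposition 4.4. The closest argument is that of Mitrović et al. (2017, Appendices A and B). For a streaming algorithm with prescribed thresholds, they bound the value of a bucket by counting its surviving elements, and they bound its loss by marginal gains over a bucket of the previous level. Lemma 1 lets us run such a chain without thresholds, charging every loss directly to $f(S\setminus D)$.

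Theorem 2 uses sets all of whose subsets $X$ satisfy $f(X)\ge\tau|X|$. If $f/\tau$ is integral, these are the independent sets of the matroid induced by $f/\tau$ (Edmonds 1970), and the uncrossing step in Lemma 3 is standard in that theory. We are not aware of an earlier use of these sets for RSM or RSMC. The second stage is analyzed by the usual argument of Nemhauser et al. (1978).

### 1.3. Brief outline.

Section 2 contains the greedy inequality and upper bounds on the optimal values. Section 3 proves the theorem of Münch et al. Section 4, which is independent of Section 3, treats arbitrarily many deletions. A routine running time bound is proved in the Appendix.

## 2. Greedy sets and optimal values.

### 2.1. An inequality for the greedy algorithm.

Ties may be broken arbitrarily in all algorithms below.

> **Algorithm 1:**
>
> **Input:** A set $T\subseteq I$ and an integer $1\le m\le|T|$.
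> **Output:** A set $G\subseteq T$ with $|G|=m$.
>
> 1. Set $G\leftarrow\emptyset$.
> 2. Repeat $m$ times: add to $G$ an element $x\in T\setminus G$ maximizing $f(x|G)$.
> 3. Return $G$.

The value per element of *any* part of $G$ bounds all remaining marginal gains.

**Lemma 1.** *Let Algorithm 1 select $G$ from $T$. Then, for all $X\subseteq T$ and $\emptyset\ne A\subseteq G$,*

$$f(X|G)\le\frac{|X|}{|A|}\,f(A).$$

*Proof.* Let $G_{<a}$ be the set of elements selected before $a$. For $x\in X$ and $a\in A$, submodularity and the greedy rule give

$$f(x|G)\le f(x|G_{<a})\le f(a|G_{<a})\le f(a|A\cap G_{<a}).$$

Summed over $a\in A$, the right-hand side telescopes, so $|A|\,f(x|G)\le f(A)$. Now sum over $x\in X$. □

### 2.2. Upper bounds on the optimal values.

We compare our solutions with the best set that could be chosen if $D$ were known in advance.

**Definition 3.** *For $D\subseteq I$ and $p\ge0$, let $V(D,p):=\max\{f(O)\colon O\subseteq I\setminus D,\ |O|\le p\}$.*

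The next observation appears in Münch et al. (2025, Theorem 1) and Orlin et al. (2018, Lemma 2).

**Lemma 2.** *Every deletion set $D$ satisfies $\mathrm{Opt}_{\mathrm{RSMC}}\le V(D,k)$ and $\mathrm{Opt}_{\mathrm{RSM}}\le V(D,k-w)\le V(D,k)$.*

*Proof.* In (1), take $Y=D$. Then $(X\setminus Y)\cup E$ avoids $D$ and has at most $k$ elements. In (2), take $Y$ with $X\cap D\subseteq Y\subseteq X$ and $|Y|=\min\{w,|X|\}$. Then $X\setminus Y$ avoids $D$ and has at most $k-w$ elements. □

## 3. RSMC with a bounded ratio of deletions.

Let $\ell:=\max\{1,\lceil\log_2(w)\rceil\}$ and $\eta:=4\ell$. For $w\ge2$, the following is Algorithm 4 of Münch et al. (2025) with exactly their parameters. For $w=1$, their formula gives $\eta=0$, although their algorithm requires $\eta>0$. The maximum in the definition of $\ell$ covers this case.

> **Algorithm 2** (Bogunovic et al. 2017)**:**
>
> **Input:** An instance $(I,f,k,w)$ satisfying (3).
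> **Output:** An initial solution $S$. The second-stage solution is empty.
>
> 1. Set $S^0\leftarrow\emptyset$.
> 2. For $i=0,\dots,\ell$, repeat $\lceil w/2^i\rceil$ times: select $2^i\eta$ elements from $I\setminus S^0$ by Algorithm 1, call this set a *bucket of level $i$*, and add it to $S^0$.
> 3. Select a set $S^1$ of $k-|S^0|$ elements from $I\setminus S^0$ by Algorithm 1.
> 4. Return $S=S^0\cup S^1$.

**Theorem 1.** *Let $(I,f,k,w)$ satisfy (3), and let $S$ be the output of Algorithm 2. Then every deletion set $D$ satisfies*

$$f(S\setminus D)\ge\frac{47}{166}\,V(D,k).$$

*In particular, on these instances Algorithm 2 has approximation factor at least $\frac{47}{166}=0.283\ldots$ for both RSMC and RSM.*

*Proof.* Let $A:=S\setminus D$.

**Step 1: Many elements of $S^1$ survive.** Since $\lambda\ge-3$ and the right-hand side of (3) is positive, we have $\lambda\ge1$. Hence $w\le\frac k{72}$ and $\ell\le\lambda$. Using $2^{\ell+1}\le4w$ and (3), we get

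$$|S^0|\le\eta\sum_{i=0}^{\ell}(w+2^i)\le4\ell(\ell+5)w\le\frac k3.$$

Thus the algorithm is well defined, and $|S^1\setminus D|\ge\frac{2k}3-\frac k{72}=\frac{47}{72}k$.

**Step 2: Restoring $S^1$ at most doubles the value.** We claim that $f(A\cup S^1)\le2f(A)$. This is clear if $S^1\cap D=\emptyset$.

Otherwise $|S^0\cap D|<w$. Among the $\lceil w/2^i\rceil$ disjoint buckets of level $i$, there is then a bucket $B_i$ with $|B_i\cap D|<2^i$. In particular, $B_0\subseteq A$ and $|B_i\setminus D|\ge2^i(\eta-1)$ for $0\le i\le\ell$.

Set $B_{\ell+1}:=S^1$, and add $B_1,\dots,B_{\ell+1}$ to $A$ in this order. When $B_{i+1}$ is added, only the elements of $B_{i+1}\cap D$ are new, and $B_i$ is already present. The new elements were available when $B_i$ was selected, so Lemma 1 applies to $B_i$ and its subset $B_i\setminus D\subseteq A$. Therefore,

$$f(A\cup S^1)-f(A)\le\sum_{i=0}^{\ell}f(B_{i+1}\cap D\,|\,B_i)\le\sum_{i=0}^{\ell}\frac{|B_{i+1}\cap D|}{2^i(\eta-1)}\,f(A)\le\frac{2\ell+1}{4\ell-1}\,f(A)\le f(A).$$

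The third inequality uses $|B_{i+1}\cap D|\le2^{i+1}$ for $i<\ell$, and $|B_{\ell+1}\cap D|\le w\le2^\ell$.

**Step 3: Comparison with an optimal set.** Let $O$ attain $V(D,k)$. Then $O\cap S\subseteq A$ and $O\setminus S\subseteq I\setminus S^0$. By Step 2, and by Lemma 1 applied to $S^1$ and its subset $S^1\setminus D\subseteq A$,

$$f(O)\le f(A\cup S^1)+f(O\setminus S\,|\,S^1)\le\left(2+\frac{k}{|S^1\setminus D|}\right)f(A)\le\frac{166}{47}\,f(A).$$

The approximation factors follow from Lemma 2. □

## 4. RSMC with arbitrarily many deletions.

Lemma 1 works because every subset of a bucket has a large value per element. We now aim for this property directly, which makes buckets unnecessary.

### 4.1. A greedy algorithm for the smallest average value.

**Definition 4.** *For $S\subseteq I$ and $x\in I\setminus S$, the **score** of $x$ is*

$$\sigma(x|S):=\min_{C\subseteq S}\frac{f(C\cup\{x\})}{|C|+1}.$$

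> **Algorithm 3:**
>
> **Input:** An instance $(I,f,k,w)$.
> **Output:** An initial solution $S$ and a second-stage solution $R$.
>
> **Phase 1:** Set $S\leftarrow\emptyset$. Repeat $k$ times: add to $S$ an element $x\in I\setminus S$ maximizing $\sigma(x|S)$.
>
> **Phase 2:** Given $D$, set $R\leftarrow\emptyset$. Repeat $|S\cap D|$ times: add to $R$ an element $x\in I\setminus(S\cup D\cup R)$ maximizing $f(x|(S\setminus D)\cup R)$, if any element is left.

Phase 1 does not depend on $w$.

**Theorem 2.** *Algorithm 3 can be implemented in polynomial time. For every instance and every deletion set $D$, it satisfies*

$$f((S\setminus D)\cup R)\ge\tfrac12V(D,k).$$

*In particular, its approximation factor for RSMC is at least $\frac12$.*

The proof rests on a bound for the surviving part of the initial solution.

**Lemma 3.** *Let $S$ be the result of Phase 1, let $D\subseteq I$, and let $d:=|S\cap D|$. Then every $O\subseteq I\setminus D$ satisfies*

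$$f(S\setminus D)\ge\frac{k-d}{k+|O|}\,f(O).$$

*Proof.* Let $\tau\ge0$ be the score with which the last element of $S$ was selected, and consider the submodular function $g(X):=f(X)-\tau|X|$. Scores do not increase as $S$ grows. Hence every element of $S$ had score at least $\tau$ when it was selected, and every other element ends with score at most $\tau$. This has two consequences.

- (a) Every $X\subseteq S$ has $g(X)\ge0$. For $X\neq\emptyset$, this follows from the score of the last selected element of $X$.
- (b) For every $x\notin S$, there is a set $C_x$ with $x\in C_x\subseteq S\cup\{x\}$ and $g(C_x)\le0$.

If $Y\subseteq I$ and $x\notin S\cup Y$, then $Y\cap C_x\subseteq S$. So (a) and (b) give

$$g(Y\cup C_x)\le g(Y)+g(C_x)-g(Y\cap C_x)\le g(Y).\tag{4}$$

Start with $A:=S\setminus D$, and add the sets $C_x$ for $x\in O\setminus S$ one at a time. Inequality (4) applies at each step, because $x$ lies in no other set $C_{x'}$. The resulting set $Y$ satisfies $O\subseteq Y\subseteq S\cup O$ and $g(Y)\le g(A)$. Thus,

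$$f(O)\le f(Y)\le f(A)+\tau(|Y|-|A|)\le f(A)+\tau(d+|O|).$$

Multiply by $k-d$, and use $\tau(k-d)\le f(A)$, which holds by (a). This yields $(k-d)f(O)\le(k+|O|)f(A)$. □

*Proof of Theorem 2.* Let $O$ attain $V(D,k)$, and let $d:=|S\cap D|$. During Phase 2, write $U:=(S\setminus D)\cup R$, and call $f(O)-f(U)$ the *gap*. By Lemma 3, the initial gap is at most $\frac12(1+\frac dk)f(O)$.

In each round, all elements of $O\setminus U$ are available, and the gap is at most $\sum_{x\in O\setminus U}f(x|U)$. Hence the round gains at least $\frac1k$ times the gap. By Bernoulli's inequality, the final gap is at most

$$\frac12\left(1+\frac dk\right)\left(1-\frac1k\right)^df(O)\le\frac12\left(1+\frac1k\right)^d\left(1-\frac1k\right)^df(O)\le\frac12f(O).$$

Lemma 2 gives the approximation factor. The running time is verified in the Appendix. □

The factor $\frac12$ cannot be improved for this algorithm.

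**Example 1.** *Let $k\ge2$ and $w=1$. Let $I$ be the disjoint union of two $k$-element sets $P$ and $Q$, and let $f(X):=k\min\{1,|X\cap P|\}+|X\cap Q|$.*

*If $S$ consists of $j<k$ elements of $P$, the other elements of $P$ have score $\frac k{j+1}\ge1$, while those of $Q$ have score at most $1$. Breaking ties in favor of $P$ therefore gives $S=P$ and an ultimate value of at most $k+1$. In contrast, two elements of $P$ and $k-2$ elements of $Q$ retain a value of at least $2k-3$ after any deletion. The ratio $\frac{k+1}{2k-3}$ tends to $\frac12$.*

### 4.2. Consequences for RSM.

**Corollary 1.** *On every instance, Phase 1 of Algorithm 3 has approximation factor at least $\frac{k-w}{2k-w}$ for RSM.*

*Proof.* Apply Lemma 3 to a set $O$ attaining $V(D,k-w)$, and use $d\le w$ and Lemma 2. □

This factor tends to $\frac12$ for every $w\in o(k)$. Münch et al. (2025, Section 5.2.1) pointed out that the analysis of Bogunovic et al. (2017) does not cover this whole range.

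## 5. Conclusion.

The guarantee of Münch et al. (2025) for the partitioned greedy algorithm follows from one greedy inequality and a telescoping sum, with $0.283$ in place of $0.108$. Selecting elements by their smallest average value removes the restriction on the number of deletions and gives the factor $\frac12$, at the cost of solving submodular minimization problems. We leave open whether a polynomial-time algorithm can guarantee a constant larger than $\frac12$ on all RSMC-instances.

## A. Appendix: Running time of Algorithm 3.

Algorithm 3 evaluates at most $k|I|$ scores and at most $k|I|$ marginal gains. We compute each score by the method of Dinkelbach (1967), using the following result.

**Proposition 1.** *(Schrijver 2000) Given a value oracle for a submodular function $h\colon2^N\to\mathbb R$, a minimizer of $h$ can be found with a number of oracle calls and arithmetic operations polynomial in $|N|$.*

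**Lemma 4.** *The score $\sigma(x|S)$ can be computed by at most $|S|+2$ submodular minimizations over $2^S$.*

*Proof.* Let $h(C):=f(C\cup\{x\})$ for $C\subseteq S$, and let $C_0:=\emptyset$. In round $j=0,1,\dots$, set $r_j:=h(C_j)/(|C_j|+1)$, and find a minimizer $C_{j+1}$ of the submodular function $C\mapsto h(C)-r_j(|C|+1)$.

This function vanishes at $C_j$. If its minimum is zero, then $\sigma(x|S)=r_j$, and we stop. Otherwise the minimum is negative, and $r_{j+1}<r_j$.

Suppose that we do not stop in round $j\ge1$, and let $\Delta:=|C_{j+1}|-|C_j|$. The minimality of $C_j$ in round $j-1$ and the negative minimum in round $j$ give

$$r_{j-1}\Delta\le h(C_{j+1})-h(C_j)<r_j\Delta.$$

Since $r_j<r_{j-1}$, it follows that $\Delta<0$. Hence there are at most $|S|$ such rounds, in addition to round $0$ and the final round. □
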